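# On the minimax rate for the autocorrelation operator in functional autoregression, from sparse to complete observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the autocorrelation operator of an autoregressive Hilbertian process when each of $n$ consecutive curves is measured with error at $m\ge2$ uniformly random points of a $d$-dimensional torus or sphere. The model is sub-Gaussian and geometrically stable, with paths of Sobolev regularity $r>d/2$. The operator obeys a source condition of order $\beta>0$, in the Schatten norm in which the error is measured. The upper and lower bounds agree up to constants for every Schatten index $1\le p\le\infty$, uniformly in $m$ up to and including complete observation. No eigenvalue gaps, eigenvalue lower bounds or smoothness of the autoregressive kernel are assumed. The rate has three terms, governed by $n$, $nm$ and $nm^2$, and an elbow at $p=2+4r/d$. For $\beta\ge1$, a single estimator attains it without knowing $r$, $\beta$ or $p$, given a bound on the constants of the model and a lower bound on $r$.

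**AMS subject classifications:** Primary 62G08; secondary 62M10, 62C20.

**Keywords:** functional time series, minimax rate, Schatten norm, source condition, sparse sampling.

## 1. Introduction

Let $\mathbb M$ be the torus $\mathbb T^d$ or the sphere $\mathbb S^d$, with its uniform probability measure, and let $\mathbb H=L^2(\mathbb M)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. An autoregressive Hilbertian process of order one, or ARH(1), is the stationary solution $\mathcal X=\{X_t,\ t\in\mathbb Z\}$ of
$$X_t=\rho X_{t-1}+\varepsilon_t,$$
where $\rho$ is a bounded operator and the $\varepsilon_t$ are i.i.d. and centred, with covariance $\Sigma$; see [1]. Writing $f\otimes g$ for the operator $\langle\cdot,g\rangle f$, the autocovariances $\mathscr R_h=\mathbb E[X_h\otimes X_0]$ satisfy
$$\mathscr R_1=\rho\mathscr R_0,\qquad \mathscr R_0=\rho\mathscr R_0\rho^*+\Sigma. \tag{1}$$
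Since $\mathscr R_0$ is compact, recovering the *autocorrelation operator* $\rho$ from (1) is ill-posed. Moreover, the curves are seldom seen in full. We suppose that the data are the locations $U_{t,j}$ and the values
$$Y_{t,j}=X_t(U_{t,j})+\xi_{t,j},\qquad t=1,\dots,n,\quad j=1,\dots,m. \tag{2}$$
The locations are i.i.d. uniform and the errors $\xi_{t,j}$ are i.i.d. and centred. Locations, errors and process are mutually independent. The value $m=\infty$ stands for exact observation of $X_1,\dots,X_n$.

For completely observed curves, the classical estimators project on empirical principal components [1, 8, 13]. Regularization under source conditions is studied in [15, 20], and Mas and Roche [14] recently obtained minimax rates for prediction.

Under (2), the autocovariances can be estimated by pooling the curves [2, 16]. The first rates for $\rho$ itself are due to Caponera and Panaretos [3]. Assuming that $\rho^*=\mathscr R_0w$ with $w$ in a Schatten class, they showed that a Tikhonov estimator turns a squared error $\gamma_n$ for $\mathscr R_0$ and $\mathscr R_1$ into a squared error $\gamma_n^{1/4}$ for $\rho$. Their result does not say what the best possible rate is, nor how many points per curve are needed to match complete observation.

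The closest optimality results are those of Yan and Yao [18, 19], for regression and principal components from independent, discretely observed curves. In particular, [18] gives the minimax prediction risk in function-on-function regression, when the slope kernel has a prescribed regularity in each variable. We are concerned with the error on the operator itself, in all Schatten norms, from one dependent trajectory. Also, a source condition only restricts how $\rho$ acts on its input. It prescribes no regularity for the output, which under (2) must be reconstructed as well.

This paper finds the minimax rate under the source condition of [3] and under all its positive powers, with no logarithmic loss. The missing regularity is supplied by stationarity: by (1), a direction of variance $\lambda$ cannot be sent to a very rough function unless $\lambda$ is small. This is a Hilbert–Schmidt constraint, whereas the source condition and the loss are of Schatten type $p$. Their interaction produces an elbow in $p$, reminiscent of the one in wavelet estimation [7].

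Our estimator combines several known devices: Lepski's rule [12], soft thresholding of singular values [11], and multilevel estimation of operators [5, 10]. Thresholding singular values over frequency blocks has been used for sparsely observed covariances by Chang and Hu [4].

**Additional notation.** We write $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ for the singular values of $T$, $\|T\|_p$ for their $\ell_p$ norm, and $T^\dagger$ for the Moore–Penrose inverse. For any bounded $T$, $\|T\|_\infty$ is the operator norm. Projections are orthogonal, and $\Pi^\perp=I-\Pi$.

Let $e_1\equiv1,e_2,\dots$ be real orthonormal eigenfunctions of the Laplacian, ordered by frequency. By homogeneity of $\mathbb M$ and Weyl's law,
$$\sup_u\sum_{k\le J}e_k(u)^2\le c_dJ,\qquad\text{hence}\qquad \sup_u f(u)^2\le C_{a,d}\sum_kk^a\langle f,e_k\rangle^2\quad(a>1). \tag{3}$$
Let $P_J$ be the projection on $\operatorname{span}\{e_k:k<J\}$, and $Q_J=P_{2J}-P_J$. Sums over $J$ run over powers of two. Given $r>d/2$, we put
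$$s=2r/d>1,\qquad \kappa=1/(s+1)<1/2,\qquad \Lambda e_k=k^{s/2}e_k,$$
so that $\|\Lambda f\|$ is equivalent to the Sobolev norm of order $r$.

## 2. Results

Fix $L\ge3$, $r>d/2$, $\beta>0$ and $1\le p\le\infty$.

**Condition 1 (Regularity).** We have $\mathbb E\|\Lambda X_0\|^2\le L$ and $\|\rho^h\|_\infty\le Le^{-h/L}$ for $h\ge1$. For all $f\in\mathbb H$ and $x\in\mathbb R$,
$$\mathbb Ee^{\langle\varepsilon_0,f\rangle}\le e^{L\langle\Sigma f,f\rangle},\qquad \mathbb Ee^{x\xi_{1,1}}\le e^{Lx^2}.$$

**Condition 2 (Source condition).** There is an operator $w$ with $\rho^*=\mathscr R_0^\beta w$ and $\|w\|_p\le L$.

Let $\mathcal P=\mathcal P(r,\beta,p,L)$ be the set of models satisfying both conditions.

**Remark 1.** For $\beta=1$, Condition 2 is the source condition of [3]. It forces $\rho$ to vanish on $\operatorname{Ker}\mathscr R_0$, so injectivity of $\mathscr R_0$ is not needed. The eigenvalues of $\mathscr R_0$ may be multiple or decay arbitrarily fast, and its eigenfunctions need not be the $e_k$.

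Define
$$\nu=\frac{2\beta+1+(2/p-\kappa)_+}{s}$$
and
$$\psi_{n,m}=n^{-\frac{2\beta}{2\beta+1+\kappa}}+(nm)^{-\frac{2\beta}{2\beta+1+\max(1+\kappa,\,\nu)}}+(nm^2)^{-\frac{2\beta}{2\beta+2+\nu}}. \tag{4}$$

**Theorem 1.** *There are $c,C,n_0>0$, depending only on $(d,r,\beta,p,L)$, such that for all $n\ge n_0$ and all $2\le m\le\infty$,*
$$c\,\psi_{n,m}\le\inf_{\hat\rho}\sup_{\mathcal P}\mathbb E\|\hat\rho-\rho\|_p^2\le C\,\psi_{n,m},$$
*where the infimum is over all estimators based on (2). The lower bound already holds for Gaussian processes with standard normal measurement errors.*

The rate comes from a single balance equation. Let
$$\tau_\lambda^2=\frac{\lambda+1/m}{n\lambda^2},\qquad\text{and let $\lambda_*$ solve}\qquad \lambda^{2\beta}=\tau_\lambda^2\Big(\lambda^{-\kappa}+\frac{\lambda^{-\nu}}{m}\Big). \tag{5}$$
Expanding the product shows that $\lambda_*$ lies between the largest of
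$$n^{-\frac1{2\beta+1+\kappa}},\quad (nm)^{-\frac1{2\beta+2+\kappa}},\quad (nm)^{-\frac1{2\beta+1+\nu}},\quad (nm^2)^{-\frac1{2\beta+2+\nu}} \tag{6}$$
and four times that number. Thus $\psi_{n,m}\asymp\lambda_*^{2\beta}$.

The estimator rests on the following properties of the regression of $X_{t+1}$ on a projection of $X_t$.

**Proposition 1.** *Assume Conditions 1 and 2. Let $0<\lambda\le1$, let $\Pi$ be a finite-rank projection with $\Pi\mathscr R_0\Pi\ge(\lambda/4)\Pi$, and let $B=\mathscr R_1(\Pi\mathscr R_0\Pi)^\dagger$. Then*
$$\operatorname{rank}\Pi\le5L\lambda^{-\kappa},\qquad\|\Lambda B\|_2^2\le 4L/\lambda,$$
$$\|\rho-B\|_p\le L\|\mathscr R_0^\beta\Pi^\perp\|_\infty\big(1+2\lambda^{-1/2}\|\mathscr R_0^{1/2}\Pi^\perp\|_\infty\big).$$

We now construct the estimator. Put $n_1=\lfloor n/3\rfloor$, $m_1=\lfloor m/2\rfloor$ and $\ell=\exp\sqrt{\log n}$. Let $N$ be the largest power of two not exceeding $n$, and $P=P_N$. Define
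$$Z_t=\frac1{m_1}\sum_{j=1}^{m_1}Y_{t,j}\sum_{k<N}e_k(U_{t,j})e_k,$$
and define $Z_t'$ likewise from the next $m_1$ measurements. If $m=\infty$, set $Z_t=Z'_t=PX_t$. We write $\operatorname{Av}_1$ for the average over $1\le t\le n_1$ (the first sample), and $\operatorname{Av}_2$ for the average over $2n_1\le t<3n_1$.

*Step 1: subspaces.* Let $\tilde{\mathscr R}_J$ be the self-adjoint part of $\operatorname{Av}_1(P_JZ_t'\otimes P_JZ_t)$, and let $\delta_J^2=(1+J/m)/n$. Choose a power of two $\hat J$ and a number $\lambda_0$ by one of two rules.

- **Rule I.** Take the smallest $\hat J\le N$ such that $\|\tilde{\mathscr R}_J-\tilde{\mathscr R}_{\hat J}\|_\infty\le2\ell\delta_J$ for all powers of two $J\in[\hat J,N]$. Take $\lambda_0=\max\{n^{-1/3},(nm)^{-1/4}\}$.
- **Rule II.** Take the smallest $\hat J\ge\lambda_*^{-(2\beta+1)/s}$, and $\lambda_0=\lambda_*$.

A *level* is a number $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\lambda_0$. Let $\Pi_\lambda$ be the spectral projection of $\tilde{\mathscr R}=\tilde{\mathscr R}_{\hat J}$ on $(\lambda,\infty)$, and let $K_\lambda$ be its rank.

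*Step 2: regressions.* With $\hat{\mathscr R}_h=\operatorname{Av}_2(Z'_{t+h}\otimes Z_t)$ for $h=0,1$, set
$$\hat B_\lambda=\hat{\mathscr R}_1(\Pi_\lambda\hat{\mathscr R}_0\Pi_\lambda)^\dagger\quad\text{at each level},\qquad\hat B_2=0.$$

*Step 3: shrinkage.* The map $\operatorname{Soft}_\theta$ replaces each singular value $\sigma_i$ by $(\sigma_i-\theta)_+$. The map $\operatorname{Clip}_g$ replaces it by $\min(\sigma_i,x)$, where $x\ge0$ is the least number with $\sum_i(\sigma_i-x)_+\le g$. Given a constant $A$, put
$$\theta_{\lambda,J}=A\tau_\lambda\sqrt{(J+\ell K_\lambda)/m},\qquad g_\lambda=3A\tau_\lambda\sqrt{K_\lambda+\ell},$$
$$\hat\rho=\sum_\lambda\tilde D_\lambda,\qquad\tilde D_\lambda=\operatorname{Clip}_{g_\lambda}\Big(\sum_{J<N}\operatorname{Soft}_{\theta_{\lambda,J}}\big(Q_J(\hat B_\lambda-\hat B_{2\lambda})\big)\Big). \tag{7}$$
Finally, $\hat\rho$ is replaced by $0$ if $\|\hat\rho\|_\infty>n$. Thresholding removes the sampling noise, which is spread over all frequencies. Clipping removes the innovation noise, which is small in trace norm.

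**Theorem 2.** *Let $r_0>d/2$. There is $A_0=A_0(d,L,r_0)$ such that, for every $A\ge A_0$, $r\ge r_0$, $\beta>0$ and $1\le p\le\infty$, the estimator (7) satisfies*
$$\sup_{\mathcal P(r,\beta,p,L)}\mathbb E\|\hat\rho-\rho\|_p^2\le C\psi_{n,m},\qquad n\ge n_0,\quad2\le m\le\infty,$$
*with Rule I if $\beta\ge1$ and with Rule II if $\beta<1$. Here $C$ and $n_0$ do not depend on $n$ or $m$.*

Rule I does not involve $r$, $\beta$ or $p$. Hence one estimator is optimal over all these classes with $\beta\ge1$ and $r\ge r_0$, in all Schatten norms at once. We make no claim of adaptation for $\beta<1$.

**Remark 2 (Phase transitions).** Let $\mu_-\le\mu_+$ be the numbers $1$ and $\nu-\kappa>0$ in increasing order. The third term of (4) dominates for
$$m\le n^{\mu_-/(2\beta+1+\kappa+\mu_+-\mu_-)},$$
and the first for $m\ge n^{\mu_+/(2\beta+1+\kappa)}$. The second dominates in between. In the sparsest regime, the effective sample size is the number $nm^2$ of pairs of measurements on consecutive curves.

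**Remark 3 (Elbow).** For bounded $m$, the exponent of the rate increases strictly with $p$ up to $p=2/\kappa=2+4r/d$, and is constant afterwards. Below this index, the least favourable operators in our proof have rank of order $\lambda_*^{-\kappa}$. Above it, they have rank one.

**Remark 4 (Two points are needed).** On the circle, let the $x_t$ be i.i.d. centred Gaussian, with independent coordinates of variances $(a,a,b,b)$ on $e_2,\dots,e_5$. Let $\rho=(c/a)\,e_1\otimes e_2$ and $\varepsilon_t=x_t+\zeta_te_1$, with independent $\zeta_t\sim N(0,1-c^2/a)$. Then $\operatorname{Var}X_t(u)=1+2a+2b$, $\mathscr R_1=c\,e_1\otimes e_2$, and $\mathscr R_h=0$ for $h\ge2$. When $m=1$, exchanging $a\ne b$ changes $\rho$ but not the law of the data. Both models lie in $\mathcal P$ if $a,b$, and then $c$, are small enough.

We illustrate the theorems in the two settings considered in [3].

**Example 1 (Complete observation).** For $m=\infty$ and $\beta=1$, the minimax squared error is $n^{-2/(3+\kappa)}$ in every Schatten norm, the trace norm included. The exponent lies between $4/7$ and $2/3$. The bound in [3], which needs neither smooth paths nor sub-Gaussian tails, is $n^{-1/4}$ for $p\ge2$.

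**Example 2 (Sparse/noisy observation).** For $d=1$, $r=2$ and $\beta=1$, the minimax squared error is
$$n^{-5/8}+(nm)^{-10/21}+(nm^2)^{-a_p},\qquad a_1=\tfrac5{13},\quad a_2=\tfrac{40}{99},\quad a_p=\tfrac8{19}\ \text{ for }p\ge10.$$
In Hilbert–Schmidt norm the transitions occur at $m\asymp n^{5/23}$ and $m\asymp n^{5/16}$. For bounded $m$ the rate is $n^{-40/99}$. By comparison, the bound $\gamma_n^{1/4}$ of [3], with the autocovariance rate of [2], equals $(\log n/n)^{1/5}$.

## 3. Proofs of formal statements

**Proof of Proposition 1.** Condition 1 gives $\operatorname{tr}(P_J^\perp\mathscr R_0)\le LJ^{-s}$. Let $K=\operatorname{rank}\Pi$ and $J=\lceil\lambda^{-\kappa}\rceil$. The space $\operatorname{Im}\Pi\cap\operatorname{Ker}P_J$ has dimension at least $K-\lambda^{-\kappa}$. Hence $(K-\lambda^{-\kappa})\lambda/4\le L\lambda^{1-\kappa}$, which gives the first claim.

The vector $BX_0$ is the linear regression of $X_1$, and also of $\rho X_0$, on $\Pi X_0$. By (1),
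$$B\mathscr R_0B^*+(\rho-B)\mathscr R_0(\rho-B)^*=\rho\mathscr R_0\rho^*\le\mathscr R_0. \tag{8}$$
As $B=B\Pi$, it follows that $(\lambda/4)BB^*\le\mathscr R_0$. This gives the second claim.

Let $S=\Pi\mathscr R_0\Pi$. Since $\Pi(I-\mathscr R_0S^\dagger)=0$,
$$\rho-B=w^*\mathscr R_0^\beta\Pi^\perp(I-\Pi^\perp\mathscr R_0S^\dagger).$$
The last claim follows from $\|\mathscr R_0^{1/2}S^\dagger\|_\infty^2=\|S^\dagger\|_\infty\le4/\lambda$. ∎

From now on $n$ is large. The constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$, on $m$ or on the model in $\mathcal P$. Constants written $C_0$ depend only on $(d,L,r_0)$. We write $x\preceq y$ if $x\le(\log n)^Cy$. Note that $\ell$ exceeds every power of $\log n$ and is smaller than every positive power of $n$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in $m$ and in the model. Union bounds over polynomially many such events are taken without comment. For a random vector or matrix, $\|\cdot\|_{L^k}$ is the $L^k$ norm of its Hilbert or operator norm. We put $q=\lceil\log^2n\rceil$.

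Let $J_\circ=\min\{n^{1/s},(nm)^\kappa\}$. From (6) and $\nu\ge(2\beta+1)/s$,
$$\lambda_*\le n^{-c},\qquad J_\circ^{-s}=\max\{n^{-1},(nm)^{\kappa-1}\}\le\lambda_*^{2\beta+1}. \tag{9}$$
In both cases of Theorem 2,
$$n^{-1}\le\lambda_0\le\lambda_*,\qquad\tau_{\lambda_0}^2\lambda_0^{-\kappa}\le n^{-c}. \tag{10}$$
Under Rule I this follows from (6), $\beta\ge1$ and $\tau_{\lambda_0}^2\le2\lambda_0^2$. Under Rule II it follows from (5) and (9).

We use the matrix Rosenthal inequalities [6, Theorem A.1]. For independent matrices $M_i$ with at most $n$ rows and columns, and $k\ge q$, they give, with a universal $C$,
$$\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|_{L^k}\le C\sqrt k\Big(\Big\|\sum_i\mathbb EM_iM_i^*\Big\|_\infty+\Big\|\sum_i\mathbb EM_i^*M_i\Big\|_\infty\Big)^{1/2}+Ck\Big\|\max_i\|M_i\|_\infty\Big\|_{L^k} \tag{11}$$
(after symmetrization and dilation). If the $M_i$ are nonnegative definite, they also give
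$$\Big\|\sum_iM_i\Big\|_{L^k}\le C\Big\|\sum_i\mathbb EM_i\Big\|_\infty+Ck\Big\|\max_i\|M_i\|_\infty\Big\|_{L^k}. \tag{12}$$

We next record some moment bounds. Since $X_t=\sum_{h\ge0}\rho^h\varepsilon_{t-h}$, each $\langle X_t,f\rangle$ is sub-Gaussian on the scale of its standard deviation. By Minkowski's inequality,
$$\|TX_t\|_{L^k}^2\le C_0k\operatorname{tr}(T\mathscr R_0T^*),\qquad k\ge2. \tag{13}$$
By (3), the variable $W_t=1+\sup_u|X_t(u)|$ therefore satisfies $\|W_t\|_{L^k}\le C_0\sqrt k$.

Write $Z_t=PX_t+m^{-1/2}\eta_t$ and $Z'_t=PX_t+m^{-1/2}\eta_t'$, with $\eta_t=\eta_t'=0$ if $m=\infty$. Given $\mathcal X$, all the vectors $\eta_t,\eta_t'$ are independent and centred. For $f\in\mathbb H$, a projection $F\le P_J$ and $k\ge q$,
$$\mathbb E[\langle\eta_t,f\rangle^2\mid\mathcal X]\le C_0W_t^2\|f\|^2,\qquad \mathbb E[\|F\eta_t\|^k\mid\mathcal X]^{1/k}\le C_0k^2W_t\big(\operatorname{rank}F+J/\sqrt m\big)^{1/2}, \tag{14}$$
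and likewise for $\eta'_t$. The first bound is a direct variance calculation. The second is (11) applied to the $m_1$ summands of $F\eta_t$. Their norms are at most $C_0\sqrt{J/m}\,(W_t+|\xi_{t,j}|)$, and their maximum costs a factor $m^{1/k}\le m^{1/4}$.

For a vector $y=T_1X_t+T_2\eta_t$, or its analogue with $\eta_t'$, put $V_y=T_1\mathscr R_0T_1^*+T_2T_2^*$. By (13) and (14), $\mathbb E[\langle y,f\rangle^2\mid\mathcal X]$ has $L^2$ norm at most $C_0\langle V_yf,f\rangle$. If two such vectors $y,z$ are conditionally independent given $\mathcal X$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\|y\|^2z\otimes z\big]\le C_0\operatorname{tr}(V_y)\,V_z. \tag{15}$$

**Lemma 1.** *Let $M_t=\Phi(X_t,X_{t+1},\eta_t,\eta_t',\eta'_{t+1})$, where $\Phi$ is a polynomial of degree at most four, with values in matrices of size at most $n$, whose multilinear coefficients have norm at most $n^4$. Suppose that $\|M_t\|_{L^q}\preceq b$ and $\|\mathbb EM_tM_t^*\|_\infty+\|\mathbb EM_t^*M_t\|_\infty\lesssim\sigma^2$. Then w.o.p., for $i=1,2$,*
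$$\|\operatorname{Av}_iM_t-\mathbb EM_t\|_\infty\preceq\sigma/\sqrt n+b/n+n^{-10}.$$
*If $\Phi$ has nonnegative definite values, then also $\|\operatorname{Av}_iM_t\|_\infty\le C_0\|\mathbb EM_t\|_\infty+\ell b/n+n^{-10}$ w.o.p. For $i=2$, $\Phi$ may depend on the first sample, all expectations being computed with $\Phi$ held fixed.*

*Proof.* We approximate by a finitely dependent sequence, as in [9]. Let $X_t^\circ=\sum_{h<q}\rho^h\varepsilon_{t-h}$, and form $M_t^\circ$ from $X^\circ$ with the same locations and errors.

The difference $X_t-X_t^\circ=\rho^qX_{t-q}$ has covariance at most $\mathscr R_0$, with trace at most $L^3e^{-2q/L}$. Hölder's inequality, (13), and (3) with $a\in(1,s)$ show that its supremum has $L^{4q}$ norm at most $Ce^{-cq}$. The argument for (14), applied to this difference, bounds the changes in $\eta_t$ and $\eta'_t$ by $n^Ce^{-cq}$ in $L^{4q}$. Hence $\|M_t-M_t^\circ\|_\infty$ is dominated by a variable that does not depend on $\Phi$ and has $L^q$ norm at most $n^Ce^{-cq}$. This is smaller than any power of $1/n$, so it suffices to treat $M_t^\circ$.

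Within each residue class modulo $q+1$, the $M_t^\circ$ are independent. For $t\ge2n_1$, their arguments are also independent of the first sample. Apply (11) or (12) with $k=q$ in each class, using $n^{1/q}\le e$ for the maximum, and add the bounds. By Markov's inequality, a variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. ∎

**Lemma 2.** *Put $\omega_\lambda=\lambda^\beta+\lambda_*^{\beta+1/4}$. In both cases of Theorem 2, w.o.p. we have $\hat J\le2J_\circ$ and, at every level,*
$$\Pi_\lambda\mathscr R_0\Pi_\lambda\ge(\lambda/4)\Pi_\lambda,\qquad\|\mathscr R_0^{1/2}\Pi_\lambda^\perp\|_\infty^2\lesssim\lambda,\qquad\|\mathscr R_0^\beta\Pi_\lambda^\perp\|_\infty\lesssim\omega_\lambda. \tag{16}$$

*Proof.* By (13)–(15), Lemma 1 applies to $P_JZ_t'\otimes P_JZ_t$ with $\sigma^2=b=1+J/m$. Also $\|\mathscr R_0-P_J\mathscr R_0P_J\|_\infty\le2LJ^{-s/2}$. So w.o.p., for all $J\le N$,
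$$\|\tilde{\mathscr R}_J-\mathscr R_0\|_\infty\preceq\delta_J+J^{-s/2}. \tag{17}$$
Let $J^*$ be the smallest power of two not below $J_\circ$. Then $J^*\le N$, $\delta_{J^*}^2\le3J_\circ^{-s}$, and $J^{-s/2}\le\delta_J$ for $J\ge J^*$. Write $\Delta=\|\tilde{\mathscr R}-\mathscr R_0\|_\infty$.

*Rule I.* By (17), $\|\tilde{\mathscr R}_J-\mathscr R_0\|_\infty\le\ell\delta_J$ for all $J\ge J^*$. Hence $\hat J\le J^*$ and $\Delta\le3\ell\delta_{J^*}$. From (9) and $\kappa<1/2$ we obtain
$$\Delta\le\lambda_0/2,\qquad\Delta\log n\le\lambda_*^{\beta+1/4}.$$
The first two bounds in (16) follow, and so does $\|\tilde{\mathscr R}\Pi_\lambda^\perp\|_\infty\le\lambda$.

For $\mu=4\lambda,8\lambda,\dots$, let $F_\mu$ be the spectral projection of $\mathscr R_0$ on $(\mu/2,\mu]$. Since $\tilde{\mathscr R}$ commutes with $\Pi_\lambda$,
$$\tfrac\mu2\|F_\mu\Pi_\lambda^\perp\|_\infty\le\|F_\mu\mathscr R_0\Pi_\lambda^\perp\|_\infty\le\lambda\|F_\mu\Pi_\lambda^\perp\|_\infty+\Delta.$$
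Thus $\|F_\mu\Pi_\lambda^\perp\|_\infty\le4\Delta/\mu$. As $\beta\ge1$,
$$\|\mathscr R_0^\beta\Pi_\lambda^\perp\|_\infty\le(2\lambda)^\beta+4\Delta\sum_{\mu\le2L}\mu^{\beta-1}\lesssim\lambda^\beta+\Delta\log n\le\omega_\lambda.$$

*Rule II.* Here $\hat J\le J^*$ by (9). Put $R=P_{\hat J}\mathscr R_0P_{\hat J}$, $T=(R+\lambda_*I)^{-1/2}P_{\hat J}$, and
$$v=1+\frac1{m\lambda_*},\qquad\Theta=\lambda_*^{-\kappa}+\frac{\hat J}{m\lambda_*}.$$
We have $\operatorname{tr}(T\mathscr R_0T^*)\le\sum_k\min\{1,\langle\mathscr R_0e_k,e_k\rangle/\lambda_*\}\lesssim\lambda_*^{-\kappa}$. By (13)–(15), Lemma 1 applies to $TZ'_t\otimes TZ_t$ with $\sigma^2=v\Theta$ and $b=\Theta$. Since $\hat J\le2\lambda_*^{-\nu}$, equation (5) gives
$$v\Theta/n\le\tau_{\lambda_*}^2(\lambda_*^{-\kappa}+\hat J/m)\le2\lambda_*^{2\beta}.$$
Hence $\|T(\tilde{\mathscr R}-R)T^*\|_\infty\le1/2$ w.o.p., so that
$$\tilde{\mathscr R}\le\tfrac32R+\tfrac12\lambda_*I,\qquad R\le2\tilde{\mathscr R}+\lambda_*I.$$
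The first inequality gives the first bound in (16). The second gives $\|\mathscr R_0^{1/2}\Pi_\lambda^\perp\|_\infty\le\sqrt{3\lambda}+(L\hat J^{-s})^{1/2}\lesssim\sqrt\lambda$.

By Jensen's inequality, $\|\mathscr R_0^\beta f\|\le\|\mathscr R_0^af\|^{\beta/a}$ for unit $f$ and $a\ge\beta$. If $\beta\le1/2$, the third bound follows with $a=1/2$. If $1/2<\beta<1$, then (17) and (9) give $\Delta\preceq\lambda_*^{\beta+1/2}$, so $\Delta\le\lambda_*$. Then $\|\mathscr R_0\Pi_\lambda^\perp\|_\infty\le2\lambda$, and we take $a=1$. ∎

We work henceforth on the event of Lemma 2, which depends only on the first sample. Put $B_\lambda=\mathscr R_1(\Pi_\lambda\mathscr R_0\Pi_\lambda)^\dagger$ and $B_2=0$. At every level, Proposition 1 gives
$$K_\lambda\lesssim\lambda^{-\kappa},\qquad\|\Lambda B_\lambda\|_2^2\lesssim1/\lambda,\qquad\|\rho-B_\lambda\|_p\lesssim\omega_\lambda. \tag{18}$$

**Lemma 3.** *W.o.p., at every level, $\hat B_\lambda-PB_\lambda=E_\lambda+G_\lambda$, where*
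$$\sum_{J<N}\|Q_JE_\lambda\|_1\le C_0\tau_\lambda\sqrt{K_\lambda+\ell},\qquad\|Q_JG_\lambda\|_\infty\le C_0\tau_\lambda\sqrt{(J+\ell K_\lambda)/m}\quad(J<N).$$

*Proof.* Drop the index $\lambda$ and assume $K\ge1$, the case $K=0$ being trivial. Regard $S=\Pi\mathscr R_0\Pi$ and $\hat S=\Pi\hat{\mathscr R}_0\Pi$ as operators on $\operatorname{Im}\Pi$. Put
$$z_t=S^{-1/2}\Pi Z_t,\qquad v=1+1/(m\lambda)=n\lambda\tau^2.$$
Then $V_{z_t}\le4v\Pi$. Since $K\lesssim n^\kappa$ and $\hat J/\sqrt m\le2n^\kappa$, (13) and (14) give
$$\|\Pi\eta'_t\|_{L^{4q}}^2\preceq n^\kappa,\qquad\|z_t\|_{L^{4q}}^2\preceq vn^\kappa, \tag{19}$$
with $\Pi$ held fixed. By the approximation in the proof of Lemma 1, $\max_t\|z_t\|^2\preceq vn^\kappa$ w.o.p. over the second sample.

Lemma 1, together with $\kappa<1/2$, gives w.o.p.
$$\|\operatorname{Av}_2z_t\otimes z_t\|_\infty\le C_0v,\qquad\|S^{-1/2}\hat SS^{-1/2}-\Pi\|_\infty\preceq v\sqrt{K/n}. \tag{20}$$
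By (10), $v^2K/n=(\lambda+1/m)\tau^2K\lesssim n^{-c}$. So $\hat S$ is invertible, and $T=S^{1/2}\hat S^{-1}\Pi$ satisfies $\|T\|_\infty\le4\lambda^{-1/2}$, that is, $\|T\|_\infty\sqrt{v/n}\le4\tau$.

Now $\hat B-PB=\operatorname{Av}_2[(Z'_{t+1}-PBZ'_t)\otimes z_t]\,T=E+G$, where
$$E=\operatorname{Av}_2\big[P(\varepsilon_{t+1}+(\rho-B)X_t)\otimes z_t\big]T,\qquad G=m^{-1/2}\operatorname{Av}_2\big[(\eta'_{t+1}-PB\eta_t')\otimes z_t\big]T.$$
We bound the four averages in turn. For $E$ we use $\sum_J\|Q_JE\|_1\le\sum_{k<N}\|E^*e_k\|$.

*(a) Innovations.* Let $\Sigma_{kk}=\langle\Sigma e_k,e_k\rangle$, and let $f\in\operatorname{Im}\Pi$ be a unit vector determined by the first sample. For $a>0$, the partial products of
$$\exp\{a\langle\varepsilon_{t+1},e_k\rangle\langle z_t,f\rangle-La^2\Sigma_{kk}\langle z_t,f\rangle^2\}$$
form a supermartingale. Optimizing in $a$ gives, for $V,x>0$,
$$\mathbb P\Big(\sum_t\langle\varepsilon_{t+1},e_k\rangle\langle z_t,f\rangle>2\sqrt{L\Sigma_{kk}Vx},\ \ \sum_t\langle z_t,f\rangle^2\le V\ \Big|\ \text{first sample}\Big)\le e^{-x}.$$
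Take $V=C_0vn_1$ as in (20), and $x=2K+\ell$. Take a union bound over $k<N$ and over a $\frac12$-net of at most $5^K$ unit vectors. Since $\sum_k\Sigma_{kk}^{1/2}\le(L\sum_kk^{-s})^{1/2}\le C_0$, w.o.p.
$$\sum_{k<N}\|\operatorname{Av}_2\langle\varepsilon_{t+1},e_k\rangle z_t\|\le C_0\sqrt{v(K+\ell)/n}.$$

*(b) Omitted directions.* Let $a_k^2=\langle(\rho-B)\mathscr R_0(\rho-B)^*e_k,e_k\rangle$. By (8), $\sum_kk^sa_k^2\le L$. By (18), (9) and $\lambda\ge1/n$, we also have $\sum_ka_k^2\lesssim\omega_\lambda^2\lesssim\lambda^c$. The Cauchy–Schwarz inequality, applied twice, gives
$$\sum_ka_k\lesssim\Big(\sum_kk^{(s+1)/2}a_k^2\Big)^{1/2},$$
and Hölder's inequality between the two previous sums bounds the right side by $C\lambda^{c'}$, for some $c'>0$.

The vectors $\langle(\rho-B)X_t,e_k\rangle z_t$ are centred, because $(\rho-B)\mathscr R_0\Pi=0$. By Lemma 1, (15) and (19), w.o.p.
$$\sum_{k<N}\|\operatorname{Av}_2\langle(\rho-B)X_t,e_k\rangle z_t\|\le(\log n)^C\lambda^{c'}\sqrt{vK/n}+n^{-8}.$$
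Either $(\log n)^C\lambda^{c'}\le1$, or $K\lesssim\lambda^{-\kappa}\preceq1$. In both cases the right side is at most $2\sqrt{v(K+\ell)/n}$. With (a), this proves the bound on $E$.

*(c) Sampling noise in the regressor.* We have $B=B\Pi$ and $\|B\|_\infty\lesssim1$. Lemma 1, (15) and (19) give $\|\operatorname{Av}_2\Pi\eta_t'\otimes z_t\|_\infty\preceq\sqrt{vK/n}$ w.o.p. Hence
$$\|\operatorname{Av}_2PB\eta'_t\otimes z_t\|_\infty\le\sqrt{v\ell K/n}.$$

*(d) Sampling noise in the response.* Here no logarithm may multiply $J$, so we decouple the Gram matrix, as in [17, Section 5.5]. Let $y_t=Q_J\eta'_{t+1}$. For a set $\mathcal I$ of times in the second sample, put
$$\Gamma_{\mathcal I}=n_1^{-1/2}\sum_{t\in\mathcal I}y_t\otimes z_t,$$
and let $\Gamma$ be the full sum. Then
$$\Gamma^*\Gamma=\operatorname{Av}_2\big(\|y_t\|^2z_t\otimes z_t\big)+O,\qquad O=4\cdot2^{-n_1}\sum_{\mathcal I}\Gamma_{\mathcal I}^*\Gamma_{\mathcal I^c}.$$
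By (15) and the second part of Lemma 1, with $b=Jvn^\kappa$, the first term has norm at most $C_0vJ$ w.o.p.

To bound $O$, condition on $\mathcal X$, on the first sample and on all the $\eta_t$. W.o.p. these variables satisfy $\max_tW_t\preceq1$, $\max_t\|z_t\|^2\preceq vn^\kappa$ and the first bound in (20). The $y_t$ remain independent and centred. By (11) and (14), for any fixed $\mathcal I$ and any fixed projection $F\le Q_J$, conditionally,
$$\|F\Gamma_{\mathcal I}\|_{L^q}^2\preceq v(\operatorname{rank}F+K+Jn^{\kappa-1}).$$
Apply this to $\Gamma_{\mathcal I}$ with $F=Q_J$. Given $\Gamma_{\mathcal I}$, apply it also to $\Gamma_{\mathcal I^c}$, with $F$ the projection on $\operatorname{Im}\Gamma_{\mathcal I}$, whose rank is at most $K$. This yields
$$\|O\|_{L^q}\preceq v\sqrt{(J+K)(K+Jn^{\kappa-1})}.$$
By Markov's inequality and the arithmetic–geometric mean inequality, w.o.p.
$$\|O\|_\infty\le v\{J+K+(\log n)^C(K+Jn^{\kappa-1})\}\le2v(J+\ell K).$$
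Thus $\|\operatorname{Av}_2y_t\otimes z_t\|_\infty\le C_0\sqrt{v(J+\ell K)/n}$. With (c), this proves the bound on $G$. ∎

Put $D_\lambda=P(B_\lambda-B_{2\lambda})$. Both $\tau_\lambda$ and $K_\lambda$ are nonincreasing in $\lambda$. We take for $A_0$ twice the constant of Lemma 3. Then w.o.p., at each level, $\hat B_\lambda-\hat B_{2\lambda}=D_\lambda+E+G$ with
$$\|D_\lambda\|_p\lesssim\omega_\lambda,\quad\|\Lambda D_\lambda\|_2^2\lesssim\frac1\lambda,\quad\sum_J\|Q_JE\|_1\le\frac{g_\lambda}3,\quad\|Q_JG\|_\infty\le\theta_{\lambda,J}. \tag{21}$$
The next lemma is deterministic, and it is where the elbow appears.

**Lemma 4.** *Let $h=\tau_\lambda/\sqrt m$ and $u_\lambda=h^{1-\kappa}\lambda^{-\kappa/2-\kappa(1/p-\kappa/2)_+}$. Under (18) and (21), for each fixed $\alpha\in(0,1]$,*
$$\|\tilde D_\lambda-D_\lambda\|_p\lesssim\min(g_\lambda,\omega_\lambda)+\big(u_\lambda^\alpha+\ell u_\lambda^{\alpha(1+1/s)}\big)\omega_\lambda^{1-\alpha}.$$

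*Proof.* Drop the index $\lambda$. Write $D_J=Q_JD$, $E_J=Q_JE$ and $H_J=\operatorname{Soft}_{\theta_J}(Q_J(D+E+G))$.

*Thresholding.* By (21), $\|H_J-D_J-E_J\|_\infty\le2\theta_J$ and $\sigma_i(H_J)\le\sigma_i(D_J+E_J)$. Weyl's inequalities then give
$$\sigma_i(H_J-D_J)\le2\theta_J+\sigma_i(E_J),\qquad\sigma_{3i-2}(H_J-D_J)\le2\sigma_i(D_J)+\sigma_i(E_J).$$
Hence
$$\sigma_i(H_J-D_J)\le2\min\{\theta_J,\sigma_{\lceil i/3\rceil}(D_J)\}+\sigma_{\lceil i/3\rceil}(E_J).$$
The operator $H_J-D_J$ vanishes on $\operatorname{Ker}\Pi$. Splitting its singular values according to the last bound, we write $H_J-D_J=M_J+M'_J$, where $\|M_J'\|_1\le3\|E_J\|_1$ and
$$\operatorname{rank}M_J\le K,\qquad\|M_J\|_\infty\le2\theta_J,\qquad\|M_J\|_a\le6\|D_J\|_a\quad(1\le a\le\infty). \tag{22}$$
With $H=\sum_JH_J$ and $M=\sum_JM_J$, we have $\|H-(D+M)\|_1\le g$.

*Clipping.* We claim that $\tilde D=\operatorname{Clip}_gH$ satisfies $\|\tilde D\|_p\le\|D+M\|_p$. We may assume that the clipping height $x$ is positive. Let $i_0$ be the number of singular values of $H$ above $x$. For $j\ge i_0$,
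$$\sum_{i\le j}\sigma_i(D+M)\ge\sum_{i\le j}\sigma_i(H)-g=\sum_{i\le j}\sigma_i(\tilde D).$$
The inequality extends to $j<i_0$, because the left side is concave in $j$ and the right side equals $jx$ up to $i_0$. The claim follows by weak majorization. Since also $\|\tilde D-(D+M)\|_1\le2g$,
$$\|\tilde D-D\|_p\le\|M\|_p+2\min(g,\|D\|_p).$$

It remains to bound $\|M\|_p$, which is zero if $m=\infty$. Put $\bar K=\lambda^{-\kappa}$ and $u_0=h^{1-\kappa}\bar K^{1/2}$, so that $u=u_0\bar K^{(1/p-\kappa/2)_+}$.

*Blocks with $J\le\ell\bar K$.* From $u\ge(h\bar K^{1/2})^{1-\kappa}\bar K^{1/p}$ and $1/(1-\kappa)=1+1/s$, we get $h\bar K^{1/2+1/p}\le u^{1+1/s}$. By (22),
$$\|M_J\|_p\lesssim\min(\omega,\sqrt\ell\,u^{1+1/s}).$$
There are $O(\log n)$ blocks, so their total is $\lesssim\ell u^{\alpha(1+1/s)}\omega^{1-\alpha}$.

*Blocks with $J>\ell\bar K$.* Put $a_J=h\sqrt J$ and $k_J=J^{-s-1}/(\lambda h^2)$, so that $a_J=u_0k_J^{-\kappa/2}$. By (21) and (22),
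$$\|M_J\|_\infty\lesssim a_J,\qquad\|M_J\|_2^2\lesssim a_J^2\min(k_J,\bar K),\qquad\|M_J\|_p\lesssim\omega.$$
If $p<2/\kappa$, let $p_1=\max(p,2)$ and $x_J=k_J/\bar K$. Interpolation and the rank bound give
$$\|M_J\|_p\lesssim\bar K^{1/p-1/p_1}a_J\min(k_J,\bar K)^{1/p_1}=u\,x_J^{-\kappa/2}\min(x_J,1)^{1/p_1}.$$
If $p>2/\kappa$, let $x_J=k_J$. Interpolation and $\|M_J\|_p\le\|M_J\|_2$ give
$$\|M_J\|_p\lesssim u\,x_J^{-\kappa/2}\min(x_J^{1/p},x_J^{1/2}).$$
In both cases $\|M_J\|_p\lesssim u^\alpha\omega^{1-\alpha}\min(x_J,1/x_J)^{c\alpha}$. As $(x_J)$ is geometric, the sum over $J$ is $\lesssim u^\alpha\omega^{1-\alpha}$.

At $p=2/\kappa=2s+2$ the triangle inequality would lose a logarithm, so we count singular values instead. Let $p_2=2\alpha+p(1-\alpha)<p$, and fix $\gamma>0$ with $\gamma p_2<p-p_2$. Given $x>0$, the blocks with $a_J\le x$ add up to an operator of norm $O(x)$. From each other block, remove the singular values above $x(x/a_J)^\gamma$. The remainders again add up to an operator of norm $O(x)$. Therefore
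$$\#\Big\{i:\sigma_i\Big(\sum_JM_J\Big)>Cx\Big\}\le\sum_{J:\,a_J>x}\|M_J\|_{p_2}^{p_2}\,x^{-p_2}(a_J/x)^{\gamma p_2}.$$
Integrating against $x^{p-1}dx$ and applying Hölder's inequality,
$$\Big\|\sum_JM_J\Big\|_p^p\lesssim\sum_Ja_J^{p-p_2}\|M_J\|_{p_2}^{p_2}\le\Big(\sum_Ja_J^{p-2}\|M_J\|_2^2\Big)^\alpha\Big(\sum_J\|M_J\|_p^p\Big)^{1-\alpha}.$$
The first sum on the right is $\lesssim h^{2s}\|\Lambda D\|_2^2\lesssim h^{2s}/\lambda=u^p$. The second is $\lesssim\sum_J\|Q_JDD^*Q_J\|_{p/2}^{p/2}\le\|D\|_p^p\lesssim\omega^p$, by the pinching inequality. These blocks thus contribute $\lesssim u^\alpha\omega^{1-\alpha}$ in this case too. ∎

**Proof of Theorem 2.** Work on the event where (18) and (21) hold, and put $x=\lambda/\lambda_*$. By (5),
$$\tau_{\lambda_*}^2\lambda_*^{-\kappa}\le\lambda_*^{2\beta},\qquad\tau_{\lambda_*}^2/m\le\lambda_*^{2\beta+\nu}.$$
The definition of $\nu$ gives $(1-\kappa)(2\beta+\nu)=2\beta+\kappa+\kappa(2/p-\kappa)_+$. Hence $u_{\lambda_*}\le\lambda_*^\beta$.

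At levels with $x\ge1$, we have $\tau_\lambda\le\tau_{\lambda_*}x^{-1/2}$ and $K_\lambda+\ell\lesssim\lambda_*^{-\kappa}$. Thus $g_\lambda+u_\lambda\lesssim\lambda_*^\beta x^{-1/2}$ and $\ell u_\lambda^{1/s}\le1$. Lemma 4 with $\alpha=1$ gives
$$\|\tilde D_\lambda-D_\lambda\|_p\lesssim\lambda_*^\beta x^{-1/2}.$$

At levels with $x<1$, we have $\tau_\lambda\le\tau_{\lambda_*}/x$, so $u_\lambda\le\lambda_*^\beta x^{-2}$. Since $x\ge1/n$ and $\lambda_*\le n^{-c}$, we also have $\omega_\lambda\le2\lambda_*^\beta x^{c_1}$ for some $c_1>0$. Choose $\alpha$ with $c_1(1-\alpha)-4\alpha\ge c_1/2$. Lemma 4 gives
$$\|\tilde D_\lambda-D_\lambda\|_p\lesssim\lambda_*^\beta x^{c_1/2}\big(1+\ell\lambda_*^{\alpha\beta/s}\big)\lesssim\lambda_*^\beta x^{c_1/2}.$$

Let $\underline\lambda<2\lambda_*$ be the lowest level. Since $\sum_\lambda D_\lambda=PB_{\underline\lambda}$, summing the two geometric series and using (18) gives $\|\sum_\lambda\tilde D_\lambda-P\rho\|_p\lesssim\lambda_*^\beta$. At the level $\lambda\in[\lambda_*,2\lambda_*)$, (18) also gives
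$$\|P^\perp\rho\|_p\le\|\rho-B_\lambda\|_p+\sqrt{K_\lambda}\,\|P^\perp B_\lambda\|_2\lesssim\lambda_*^\beta+\big(\lambda_*^{-\kappa-1}N^{-s}\big)^{1/2}\lesssim\lambda_*^\beta.$$
So w.o.p. the final truncation is inactive and $\|\hat\rho-\rho\|_p\lesssim\lambda_*^\beta$. On the complementary event, $\|\hat\rho\|_p\le n^2$ and $\|\rho\|_p\le L^{1+\beta}$, which contributes $o(1/n)$ to the risk. Since $\lambda_*^{2\beta}\asymp\psi_{n,m}$, the proof is complete. ∎

**Proof of Theorem 1.** The upper bound is Theorem 2 with $r_0=r$. For the lower bound, write $\lambda=\lambda_*$, $\tau=\tau_{\lambda_*}$, $K=\lceil\lambda^{-\kappa}\rceil$ and $c_2=3^{-s-1}$.

*The models.* Let $\Pi$ be the projection on $\operatorname{span}\{e_2,\dots,e_{K+1}\}$. Let $x_t\sim N(0,c_2\lambda\Pi)$ and $\zeta_t\sim N(0,1)$ be independent. For a finite-rank $B=\Pi^\perp B\Pi$ we have $B^2=0$ and $Be_1=0$. Hence
$$X_t=x_t+\zeta_te_1+Bx_{t-1}$$
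is an ARH(1) process with $\rho=B$, and $\mathscr R_0=c_2\lambda(\Pi+BB^*)+e_1\otimes e_1$. It follows that $\rho^*=\mathscr R_0^\beta w$ with $w=(c_2\lambda)^{-\beta}B^*$. Take standard normal measurement errors. Since $c_2\lambda(K+1)^{s+1}\le1$ and $L\ge3$, the model is in $\mathcal P$ whenever
$$\|B\|_p\le(c_2\lambda)^\beta,\qquad\lambda\|\Lambda B\|_2^2\le1. \tag{23}$$

We take for $B$ the matrix $\delta\Omega$, where $\Omega$ is a $J\times k$ array of independent uniform signs, with columns indexed by $e_2,\dots,e_{k+1}$. By (5), one of the following two cases occurs.

- **Case (a):** $\tau^2\lambda^{-\kappa}\ge\lambda^{2\beta}/2$. Take $k=K$ and $J=1$, the row being indexed by $e_1$.
- **Case (b):** $\tau^2\lambda^{-\nu}/m\ge\lambda^{2\beta}/2$. Take $k=K$ if $p<2/\kappa$, and $k=1$ otherwise. Take $J=\lceil(\lambda^{-2\beta-1}k^{2/p-1})^{1/s}\rceil$, the rows being indexed by $e_{K+2},\dots,e_{K+J+1}$.

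In case (b), $J^s\ge\lambda^{-2\beta-1}/K\ge K^s$ for large $n$, so $J\ge K$. Also $Jk^{2/p}\asymp\lambda^{-\nu}$.

Let $a=\min(J,k)$, $b=\max(J,k)$ and
$$\delta=\gamma\lambda^\beta a^{-1/p}b^{-1/2},$$
where $\gamma\le1$ is a small constant. Call $\Omega$ *good* if $\|\Omega\|_\infty\le C_1\sqrt b$. For a suitable universal $C_1$, this has probability at least $3/4$ [17, Theorem 5.39]. For good $\Omega$, $\|B\|_p\le C_1\gamma\lambda^\beta$. Moreover $\lambda\|\Lambda B\|_2^2\le\gamma^2$ in case (a), while in case (b)
$$\lambda\|\Lambda B\|_2^2\le\gamma^2(3J)^s\lambda^{2\beta+1}k^{1-2/p}\le6^s\gamma^2.$$
So (23) holds for all good $\Omega$ if $\gamma$ is small.

*The information.* Let $\mathsf I$ be the mutual information between $\Omega$ and the data. It is at most the mean Kullback–Leibler divergence from any reference law not depending on $\Omega$, and it can only increase if further variables are revealed. We also use
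$$\operatorname{KL}\big(N(0,\Gamma),N(0,\bar\Gamma)\big)\le\tfrac14\|\Gamma-\bar\Gamma\|_2^2\qquad\text{if }\Gamma,\bar\Gamma\ge I. \tag{24}$$
This holds because the Hessian of $-\log\det$ is at most the identity on $\{\Gamma\ge I\}$. Note that $\|B\|_2^2=\delta^2Jk$ is not random.

Consider case (b). Revealing all the $x_t$ and $\zeta_t$ leaves a Gaussian shift, so $\mathsf I\le nm\lambda\|B\|_2^2$. For a second bound, condition only on the locations. Let $\Gamma\ge I$ be the covariance of $(Y_{t,j})$ given $\Omega$, and let $\bar\Gamma$ be its mean over $\Omega$. Only two kinds of entries of $\Gamma-\bar\Gamma$ can be nonzero.

- Between $Y_{t+1,i}$ and $Y_{t,j}$, the entry is $c_2\lambda$ times the kernel of $B$ at $(U_{t+1,i},U_{t,j})$. Its mean square is at most $\lambda^2\|B\|_2^2$.
- Between $Y_{t,i}$ and $Y_{t,j}$, it is $c_2\lambda\delta^2\phi(U_{t,i})^\top(\Omega\Omega^\top-kI)\phi(U_{t,j})$, where $\phi$ lists the $J$ row functions. By (3) and $\delta^2J\le1$, its mean square is at most $2\lambda^2\delta^4k\sup|\phi|^4\lesssim\lambda^2\|B\|_2^2$.

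There are at most $3nm^2$ such entries, so (24) gives $\mathsf I\lesssim nm^2\lambda^2\|B\|_2^2$. Since $n\min(\lambda,m\lambda^2)\le2/\tau^2$, the two bounds yield
$$\mathsf I\lesssim m\delta^2Jk/\tau^2\lesssim\gamma^2Jk.$$

In case (a), put $y_t=\langle X_t,e_1\rangle$. Revealing all the $x_t$ and $y_1,\dots,y_n$ gives $\mathsf I\le n\lambda\|B\|_2^2$, also when $m=\infty$. If $m<\infty$, reveal instead the $y_t$ and the variables $x_t(U_{t,j})+\xi_{t,j}$, which determine the $Y_{t,j}$. Given the locations and $\Omega$, their covariance is at least $I$. Only the entries linking $y_{t+1}$ to $x_t(U_{t,j})+\xi_{t,j}$ depend on $\Omega$, so (24) gives $\mathsf I\le nm\lambda^2\|B\|_2^2$. Hence
$$\mathsf I\le2\delta^2Jk/\tau^2\le4\gamma^2Jk.$$
In both cases we fix $\gamma$ so small that $\mathsf I\le Jk/32$.

*Conclusion.* Given an estimator $\hat\rho$, let $\hat\Omega$ be a good sign matrix for which $\hat B=\delta\hat\Omega$ minimizes $\|\hat B-\hat\rho\|_p$. Let $\mathsf H$ be the number of entries in which $\hat\Omega$ and $\Omega$ differ. The entries of $\Omega$ are independent, so their mutual informations with the data add up to at most $\mathsf I$. Pinsker's inequality gives
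$$\mathbb E\mathsf H\ge Jk\Big(\frac12-\sqrt{\frac{\mathsf I}{2Jk}}\Big)\ge\frac38Jk,\qquad\text{so}\qquad\mathbb E[\mathsf H\,1_{\rm good}]\ge\frac{ab}8.$$
For good $\Omega$, Hölder's inequality for Schatten norms gives
$$4\delta^2\mathsf H=\|\hat B-B\|_2^2\le\|\hat B-B\|_p\,a^{1-1/p}\,\|\hat B-B\|_\infty\le4C_1\delta a^{1-1/p}b^{1/2}\|\hat\rho-B\|_p.$$
Therefore
$$\sup_{\mathcal P}\mathbb E\|\hat\rho-\rho\|_p\ge\mathbb E\big[\|\hat\rho-B\|_p1_{\rm good}\big]\ge\frac{\delta a^{1/p}b^{1/2}}{8C_1}=\frac{\gamma\lambda_*^\beta}{8C_1}.$$
Jensen's inequality and $\lambda_*^{2\beta}\asymp\psi_{n,m}$ complete the proof. ∎

## References

[1] Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

[2] Caponera, A., Fageot, J., Simeoni, M. and Panaretos, V. M. (2022). Functional estimation of anisotropic covariance and autocovariance operators on the sphere. *Electron. J. Stat.* **16**.

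[3] Caponera, A. and Panaretos, V. M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. *Statist. Probab. Lett.* **189**. arXiv:2202.09287.

[4] Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

[5] Chen, J. and Sanz-Alonso, D. (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.

[6] Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* **1**.

[7] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* **57**.

[8] Guillas, S. (2001). Rates of convergence of autocorrelation estimates for autoregressive Hilbertian processes. *Statist. Probab. Lett.* **55**.

[9] Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Statist.* **38**.

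[10] Jin, J., Lu, Y., Blanchet, J. and Ying, L. (2023). Minimax optimal kernel operator learning via multilevel training. *International Conference on Learning Representations*.

[11] Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* **39**.

[12] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

[13] Mas, A. (2007). Weak convergence in the functional autoregressive model. *J. Multivariate Anal.* **98**.

[14] Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

[15] Mollenhauer, M., Mücke, N. and Sullivan, T. J. (2022). Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.

[16] Rubín, T. and Panaretos, V. M. (2020). Sparsely observed functional time series: estimation and prediction. *Electron. J. Stat.* **14**.

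[17] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

[18] Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

[19] Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

[20] Zhao, Y. (2026). Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205.
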